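# Local-Estimator Gradient Flows: Minimax Rates for Inclusive KL Densities and Transport Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local-estimator Wasserstein gradient flow moves particles along the slope of a local regression, in order to minimize the inclusive Kullback–Leibler (KL) divergence to a target known through samples. Whether it approximates the underlying gradient flow was left open. We prove that it does, and more accurately than regression theory suggests. Consider positive densities of Sobolev smoothness $s\ge d+5$ on the $d$-dimensional torus, $d\ge2$, with $n$ samples, $n$ particles and the Gaussian kernel. For a high enough polynomial degree, the particle system recovers the densities of the gradient flow at rate $n^{-2s/(2s+d)}$ in inclusive KL, and its transport maps at rate $n^{-(s+1)/(2s+d)}$ in $L^2$, uniformly in time. Both rates hold up to logarithms and are minimax optimal. For learning the target itself, local *linear* regression already attains the minimax rates for every such $s$. We also show that regression bounds alone cannot give these results: for other statistically consistent kernels, the flow is unstable.

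## 1 Introduction

Suppose that a distribution $\pi$ is known only through samples and that we wish to generate more of them. One formulation of this task is inclusive KL minimization,
$$\min_{\mu\in\mathcal P}\ \mathrm D_{\rm KL}(\pi|\mu).\tag{1.1}$$
Its steepest descent in Otto's geometry [17] is the logarithmic diffusion equation
$$\dot\mu+\operatorname{div}(\mu v)=0,\qquad v=\nabla\frac{\pi}{\mu}.\tag{1.2}$$
Zhu [1] proposed to replace $v$ by the slope of a local linear or local polynomial regression with bandwidth $h$. The normal equations involve only moments of $\mu$ and $\pi$, so they can be assembled from particles and data. The method performs well in the experiments of [1]. That paper raises the conjecture that nonparametric regression bounds lead to approximation results for the flow, and leaves convergence open.

There are three obstacles. The design points of the regression are the particles, which depend on each other and on the data. The regression matrices may degenerate as the particles move. Finally, no Lyapunov functional is known, and a direct Grönwall argument multiplies errors by $e^{Ct/h^2}$.

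**Overview of main results.** Let $\Phi_t$ be the flow map of (1.2). The velocity field computed by the particles generates a map $\hat\Phi_t$. Applied to a fresh draw from $\mu_0$, this map produces a sample from $\hat\rho_t=(\hat\Phi_t)_\#\mu_0$.

For $s$-smooth densities and polynomial degree larger than $s$, we prove that, up to logarithms,
$$\sup_{t\ge0}\mathrm D_{\rm KL}(\mu_t|\hat\rho_t)\lesssim n^{-\frac{2s}{2s+d}},\qquad \sup_{t\ge0}\|\hat\Phi_t-\Phi_t\|_{L^2}\lesssim n^{-\frac{s+1}{2s+d}}.$$
No estimator achieves better exponents (Corollary 3.2). For comparison, the usual bias–variance bound for the regression slope is $h^s+(nh^{d+2})^{-1/2}$. It gives only $n^{-s/(2s+d+2)}$, even with independent samples from the exact $\mu_t$. The interaction improves the accuracy, because the particles quickly adjust their positions so as to cancel the noise in the regression.

The target is learned at the minimax rate, in both inclusive KL and Wasserstein distance, for *every* degree $p\ge1$. In particular, the local linear method of [1] does not saturate at a fixed smoothness.

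These statements follow from a deterministic estimate that requires no independence (Theorem 3.1). Its proof uses the positivity of a Fourier symbol, which plays no role in regression theory. Proposition 3.3 shows that the estimate can fail without this positivity.

## 2 Preliminaries

**Notation.** We work on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ with $d\ge2$, and identify measures with their densities and their periodic extensions. Flow maps are lifted to $\mathbb R^d$. Fix integers $s\ge d+5$ and $p\ge1$, and a number $R>1$. We write $\|\cdot\|$ and $\|\cdot\|_j$ for the norms of $L^2$ and $H^j$. Throughout, $\mu_0$ and $\pi$ belong to
$$\mathcal P_s(R)=\{\rho\in\mathcal P:\ \rho\ge1/R,\ \|\rho\|_s\le R\}.$$
For a small bandwidth $h$, set
$$k=\lfloor d/2\rfloor+1,\qquad q=2\lceil p/2\rceil,\qquad \ell=\log(1/h),\qquad T=\ell^2.$$
Note that $H^s\subset C^{k+3}$. Constants depend only on $d,s,p,R$. We write $X\lesssim Y$ for $X\le CY$, and $X\lessapprox Y$ for $X\le C\ell^CY$.

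With $D=-i\nabla$ and $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$, we use the norms
$$\|f\|_{j,h}=\|\langle hD\rangle^jf\|,\qquad |f|_{j,h}=\max_{|\alpha|\le j}\|(h\partial)^\alpha f\|_\infty,\qquad \|\nu\|_*=\|\langle D\rangle^{-1}\langle hD\rangle^{1-k}\nu\|.$$
The last is a maximum mean discrepancy and is finite for atomic measures. It is equivalent to the dual norm of $\|\psi\|+\|\nabla\psi\|_{k-1,h}$. For integers $j\ge0$ we have
$$\|\nu\|_{-k,h}\le h^{-1}\|\nu\|_*,\qquad |f|_{j,h}\lesssim h^{-d/2}\|f\|_{j+k,h},\qquad \|gf\|_{\pm j,h}\lesssim|g|_{j,h}\|f\|_{\pm j,h}.\tag{2.1}$$

**Wasserstein gradient flow of the inclusive KL.** In terms of $u=\mu/\pi$, equation (1.2) reads $\dot u=L\log u$, where $Lf=\pi^{-1}\operatorname{div}(\pi\nabla f)$. For $\gamma>0$, put
$$\|f\|_{X^j}^2=\sup_{t\ge0}e^{2\gamma t}\|f_t\|_j^2+\int_0^\infty e^{2\gamma t}\|f_t\|_{j+1}^2\,dt.$$

**Lemma 2.1 (Regularity of the exact flow).** *For $\gamma$ small enough, the classical solution satisfies $u\gtrsim1$ and $\|u-1\|_{X^s}\lesssim1$.*

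**Local polynomial regression.** Let $K$ be the standard Gaussian density and $K_h=h^{-d}K(\cdot/h)$. Let $\phi(z)$ be the vector of monomials of degree at most $p$, and let the matrix $S$ select the coefficients of $z_1,\dots,z_d$. For measures $\nu,\varpi$, define
$$B_\nu(x)=\int_{\mathbb R^d}(\phi\phi^\top)\Big(\frac{y-x}h\Big)K_h(y-x)\,d\nu(y),\qquad b_\varpi(x)=\int_{\mathbb R^d}\phi\Big(\frac{y-x}h\Big)K_h(y-x)\,d\varpi(y),$$
$$V[\nu,\varpi]=h^{-1}SB_\nu^{-1}b_\varpi.$$
Thus $\mathcal D_\mu f:=V[\mu,f\mu]$ is the slope of the local polynomial fit to $f$ under the design $\mu$. In particular, $V[\nu,\nu]=0$.

For the uniform design, expand $e^{i\xi\cdot z}$ in Hermite polynomials, truncate at degree $p$, and differentiate at $z=0$. This gives
$$\mathcal D_1=A\nabla,\qquad A=a(hD),\qquad a(\xi)=e^{-|\xi|^2/2}\sum_{0\le j<q/2}\frac{(|\xi|^2/2)^j}{j!}.\tag{2.2}$$
Hence $e^{-|\xi|^2/2}\le a(\xi)\le1$ and $1-a(\xi)\lesssim|\xi|^q$.

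**Definition 2.2 (Local-estimator flow [1]).** Given probability measures $\hat\mu_0$ and $\hat\pi$, the local-estimator flow is the solution of
$$\partial_t\hat\Phi_t=\hat v_t\circ\hat\Phi_t,\qquad \hat v_t=V[\hat\mu_t,\hat\pi],\qquad \hat\mu_t=(\hat\Phi_t)_\#\hat\mu_0,\qquad\hat\Phi_0=\mathrm{id}.$$
We stop it at time $T$, setting $\hat v_t=0$ for $t>T$. The *generated density* is $\hat\rho_t=(\hat\Phi_t)_\#\mu_0$.

This is a locally Lipschitz ODE for $\hat\Phi$. Its unique solution persists as long as $B_{\hat\mu_t}$ is uniformly invertible. For empirical measures and $p=1$, we have $\hat v=-\hat\theta_1$, where $\hat\theta_1$ is the sample-based slope of [1, Section 7].

## 3 Local-estimator gradient flows: convergence and minimax rates

We measure the quality of the input by
$$\varepsilon=h^s+h^{-1}\big(\|\hat\mu_0-\mu_0\|_*+\|\hat\pi-\pi\|_*\big).$$

**Theorem 3.1 (Convergence to the inclusive KL gradient flow).** *There is $h_0>0$ with the following property. If $h\le h_0$ and $\varepsilon\le h^{d/2+5}$, then the regression matrices remain uniformly invertible on $[0,T]$, and*
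$$\sup_{t\ge0}\mathrm D_{\rm KL}(\mu_t|\hat\rho_t)^{1/2}+\Big(\int_0^\infty\|\hat v_t-v_t\|^2dt\Big)^{1/2}\lessapprox\varepsilon+h^q,\tag{3.1}$$
$$\sup_{t\ge0}\|\hat\Phi_t-\Phi_t\|\lessapprox h\varepsilon+h^q.\tag{3.2}$$
*The error with respect to the target contains no term $h^q$:*
$$\mathrm D_{\rm KL}(\pi|\hat\rho_T)^{1/2}\lessapprox\varepsilon,\qquad W_2(\hat\rho_T,\pi)\lessapprox h\varepsilon.\tag{3.3}$$

The initial density need not be close to the target, and nothing is assumed along the trajectories. The choice $\hat\mu_0=\mu_0$, $\hat\pi=\pi$ gives the limit $h\to0$ of the mean-field equation. Independent samples give the following.

**Corollary 3.2 (Minimax optimality).** *Let $\hat\pi$ be the empirical measure of $n$ independent samples from $\pi$, and let $\hat\mu_0$ be that of $N\ge n$ independent samples from $\mu_0$. Take $h=n^{-1/(2s+d)}$. For large $n$, the following hold with probability at least $1-2n^{-2}$.*

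1. *For every degree $p\ge1$,*
$$\mathrm D_{\rm KL}(\pi|\hat\rho_T)\lessapprox n^{-\frac{2s}{2s+d}},\qquad W_2(\hat\rho_T,\pi)\lessapprox n^{-\frac{s+1}{2s+d}}.$$
2. *For $p\ge s+1$,*
$$\sup_{t\ge0}\mathrm D_{\rm KL}(\mu_t|\hat\rho_t)\lessapprox n^{-\frac{2s}{2s+d}},\qquad\sup_{t\ge0}\|\hat\Phi_t-\Phi_t\|\lessapprox n^{-\frac{s+1}{2s+d}}.$$

*No estimator improves any of these four exponents uniformly over $\pi\in\mathcal P_s(R)$, even if $\mu_0$ is known.*

The classical bias and variance bounds hold for a large class of kernels [10]. The next result shows that Theorem 3.1 does not. For any radial kernel $K$ and $p=1$, write $\mathcal D_1=a_K(hD)\nabla$.

**Proposition 3.3 (Statistical consistency is not sufficient).** *Replace the Gaussian by a smooth, compactly supported, radial probability density $K$ whose symbol $a_K$ is negative somewhere. Let $p=1$ and $\hat\pi=\pi=1$. Then there are $c>0$, bandwidths $h_j\to0$, times $t_j\to0$ and densities $\mu_0^j$ with $\|\mu_0^j-1\|_s=O(e^{-c/h_j})$, such that the flows started from $\hat\mu_0=\mu_0^j$ satisfy*
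$$\mathrm D_{\rm KL}(\pi|\hat\rho^{\,j}_{t_j})\ge c.$$

For the Epanechnikov kernel, $a_K$ is proportional to the Fourier transform of $(1-|z|^2)_+^2$, which changes sign. The proposition therefore applies to all sufficiently fine radial mollifications of this statistically optimal kernel.

## 4 Stability: reference flows and the regression residual

We compare the particles with a smooth flow that need not solve (1.2) exactly. This freedom lets us treat low degrees.

**Definition 4.1 (Reference flow).** Let $(\bar\mu,\bar v)$ solve $\partial_t\bar\mu+\operatorname{div}(\bar\mu\bar v)=0$ with $\bar\mu_0=\mu_0$. Let $\bar\Phi$ be its flow map and put $r=\pi/\bar\mu$. We call it a *reference flow* if the following hold for some $\beta(t)\ge0$ with $\int_0^\infty e^{2\gamma t}\beta^2dt\lesssim1$.

- **(R1)** We have $\bar\mu\gtrsim1$, $\ \|\bar\mu\|_s+\|\bar v\|_{s-1}\lesssim1$, $\ \|\bar\mu_t-\pi\|\lesssim e^{-\gamma t}$, and $\|\bar v\|_s+\|\nabla r\|_s\lesssim\beta$.
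- **(R2)** The field $\bar v$ is a gradient plus a field whose $H^s$ norm is $\lesssim h\beta$.
- **(R3)** There is a multiplier $M=m(hD)$, with $m$ real and even, $|m|\lesssim1$, $m(0)=0$ and $|\nabla m(\xi)|\lesssim\min(|\xi|^s,1)$, such that
$$\|\mathcal D_{\bar\mu}r-\bar v+M\bar v\|_{1,h}\lesssim h^{s+1}\beta.$$

**Theorem 4.2 (Stability).** *Given a reference flow, suppose that $h$ is small and $\varepsilon\le h^{d/2+5}$. Then on $[0,T]$ the matrices $B_{\hat\mu}$ are uniformly invertible, $\hat\rho\gtrsim1$, and*
$$\sup_{t\le T}\|\hat\rho_t-\bar\mu_t\|+\Big(\int_0^T\|\hat v-\bar v\|^2dt\Big)^{1/2}\lessapprox\varepsilon,\qquad\sup_{t\le T}\|\hat\Phi_t-\bar\Phi_t\|\lessapprox h\varepsilon.$$

The proof tracks the regression residual $e=(r\hat\mu-\hat\pi)/\bar\mu$. A static estimate bounds the resulting velocity error by $\varepsilon/h$. Dissipation of the residual gains one factor of $h$. A second factor is gained for the maps, because the velocity error is nearly a gradient and its accumulated effect is controlled by the $H^{-1}$ error of the density.

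**Proposition 4.3 (Existence of reference flows).** *If $q\ge s+1$, the exact flow (1.2) is a reference flow. If $q\le s$ and $h$ is small, there is a reference flow with*
$$\sup_{t\ge0}\big(\|\bar\mu_t-\mu_t\|+\|\bar\Phi_t-\Phi_t\|\big)+\Big(\int_0^\infty\|\bar v-v\|^2dt\Big)^{1/2}\lesssim h^q.$$

The second reference flow includes the low-frequency regression bias. That bias vanishes when $r$ is constant, so it changes the path but not the limiting density. This explains (3.3).

## 5 Further related works and discussions

Local regression was connected with gradient flows by Zhu and Mielke [22]. Liu et al. [13] also estimate Wasserstein velocities by local linear fits, and prove consistency for a fixed pair of distributions. Our results concern the coupled system, in which the fitted velocity determines the later designs.

Deterministic particle approximations of diffusion include the diffusion velocity method [8], Oelschläger's interacting systems [15] and the blob method [7]. Agazzi et al. [2] recently obtained sharp bandwidth rates for a kernel-smoothed velocity approximation of the heat flow. Sample-based flows include the MMD flow [3] and drifting models [9]. For the latter, Balasubramanian [4] gives finite-particle rates. Stéphanovitch and Aamari [18] prove fixed-bandwidth lower bounds and local exponential convergence for a multi-bandwidth population flow.

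Nearly minimax rates are known for diffusion models [16] and for estimators of optimal transport maps [11]. We know of no earlier minimax result for recovering a Wasserstein gradient flow and its flow map from an interacting particle system.

Several classical ideas enter the proof. The combination of consistency, linear stability and a bootstrap follows the analysis of vortex methods [5]. Comparison with a corrected solution goes back to Strang [19], and negative-norm estimates by duality are standard for parabolic Galerkin methods [20]. The smoothed energy in Step 3 of Appendix B is of the type used in [15]. The absence of saturation has an analogue in $L^2$ boosting [6].

Our results concern convergence of solutions and assert no $\Gamma$-convergence of energies. They require positive periodic densities with $s\ge d+5$, and the constants depend on the dimension. We have not optimized the smoothness threshold or the logarithms. Boundaries and targets with vanishing density remain open.

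## Appendix A. Estimates for the regression operator

In this appendix, designs are bounded below and bounded in $H^s$. We have
$$\mathcal D_\mu f(x)=\frac1h\int W_\mu(x,z)f(x+hz)K(z)\,dz,\qquad W_\mu(x,z)=SB_\mu(x)^{-1}\phi(z)\mu(x+hz).$$
For polynomials $P$ of degree at most $p$, we have $\int W_\mu(x,z)P(z)K(z)\,dz=\nabla P(0)$.

**Lemma A.1 (Dependence on the design).**
$$\|(\mathcal D_\mu-\mathcal D_1)f\|_j\lesssim h\|\nabla f\|_j\qquad(0\le j\le s),\tag{A.1}$$
$$\|(\mathcal D_\mu-\mathcal D_1)f\|\lesssim h^{\min(p,s)+1}\|\nabla f\|_s,\tag{A.2}$$
$$\|(\mathcal D_\mu-\mathcal D_{\mu'})f\|\lesssim h\|\mu-\mu'\|\,\|\nabla^2f\|_\infty.\tag{A.3}$$

*Proof.* We suppress polynomial factors in $|z|$, which are integrable against $K$. In the algebra $H^{s-1}$ we have $\mu(\cdot+hz)=\mu+O(h)$ and $B_\mu=\mu B_1+O(h)$. Hence
$$\|W_\mu-W_1\|_{s-1}\lesssim h,\qquad\|W_\mu-W_1\|_s\lesssim1,\qquad\|W_\mu-W_{\mu'}\|\lesssim\|\mu-\mu'\|.$$
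In a difference of two regression operators, polynomial reproduction lets us replace $h^{-1}f(x+hz)$ by
$$Z_zf=h^{-1}\big(f(x+hz)-f(x)\big)-z\cdot\nabla f(x).$$
This satisfies $\|Z_zf\|_j\lesssim\|\nabla f\|_j$ and $\|Z_zf\|_\infty\lesssim h\|\nabla^2f\|_\infty$. We obtain (A.3), and (A.1) for $j<s$. For $j=s$, use $\|gg'\|_s\lesssim\|g\|_\infty\|g'\|_s+\|g\|_s\|g'\|_\infty$. For (A.2), subtract instead the Taylor polynomial of degree $\min(p,s)$. ∎

A *filter* is an operator $Q=P(hD)e^{h^2\Delta/2}$, where $P$ is a fixed, possibly matrix-valued, polynomial. Equivalently, $Qf(x)=\int\tilde P(z)f(x+hz)K(z)\,dz$ for a polynomial $\tilde P$. Examples are $A$, $\nu\mapsto b_\nu$ and $\nu\mapsto B_\nu$. The symbol $\mathcal Q$ denotes a finite sum $\sum c_iQ_i$ of filters with coefficients bounded in $C^1$, and may change from line to line.

Put $J=e^{h^2\Delta/4}$. For fixed integers $i,j$,
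$$\begin{gathered}\|Qf\|_{j,h}\lesssim\|Jf\|\lesssim\|f\|_{i,h},\\ \|Qf\|_{j,h}\lessapprox\|Af\|+h^2\|f\|_{i,h},\qquad\|J^{-1}Qf\|\lessapprox\|Jf\|+h^2\|f\|_{i,h}.\end{gathered}\tag{A.4}$$
For the last two bounds, split the frequencies at $h|\xi|=\ell$. Below this threshold, polynomial factors cost powers of $\ell$. Above it, the Gaussian factor is smaller than every power of $h$.

**Lemma A.2 (Filter calculus).**

(a) *If $c$ is bounded in $C^1$, then $\|[Q,c]F\|+\|[J,c]F\|\lesssim h\|F\|_{-1,h}$.*

(b) *If $c$ is bounded in $C^3$, then $\|[Q,c]F-h\mathcal QF\|_{1,h}\lesssim h^3\|F\|_{-1,h}$ for some $\mathcal Q$.*

(c) *$|\langle\mathcal QF,F\rangle|\lessapprox\|JF\|^2+h^2\|F\|_{-1,h}^2$.*

(d) *$\mathcal D_\mu f=A\nabla f+h\mathcal Q\nabla f+\mathcal Rf$, where $\|\mathcal Rf\|_{1,h}\lesssim h^2\|f\|_{-k,h}$.*

*Proof.* Suppose that $|(h\partial_x)^\alpha\partial_z^{\alpha'}\kappa(x,z)|\le\lambda\langle z\rangle^C$ for $|\alpha|\le i$ and $|\alpha|+|\alpha'|\le i+j$. Then
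$$\Big\|\int\kappa(\cdot,z)f(\cdot+hz)K(z)\,dz\Big\|_{i,h}\lesssim\lambda\|f\|_{-j,h}.\tag{A.5}$$
To see this, write $f=\sum_{|\alpha|\le j}(h\partial)^\alpha f_\alpha$ with $\|f_\alpha\|\lesssim\|f\|_{-j,h}$. Every $h\partial$ acting on $f_\alpha(x+hz)$ is a $z$-derivative. Integrate these by parts and apply Minkowski's inequality. The same argument applies to the Gaussian kernel of $J$.

Part (a) follows from (A.5) applied to $c(x+hz)-c(x)$. For (b), expand this difference to second order. The polynomial terms give $h\mathcal Q$, and the remainder satisfies (A.5) with $i=j=1$ and $\lambda\lesssim h^3$.

For (c), write $\langle cQF,F\rangle=\langle J^{-1}QF,J(c^\top F)\rangle$, and use (A.4) and (a).

For (d), replace $\mu(x+hz)$ by its second-order Taylor polynomial in both $B_\mu$ and $W_\mu$, and call the result $\tilde W$. By (A.5) with $i=1$ and $j=k$, the difference $W_\mu-\tilde W$ produces an admissible $\mathcal R$.

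The function $h^{-1}(\tilde W-W_1)$ is a polynomial in $z$ with coefficients bounded in $C^1$. Its integral against $K$ vanishes, because both fits reproduce constants. Its Hermite expansion therefore has no constant term. Integration against the Hermite polynomial of index $\alpha\ne0$ gives $(h\partial)^\alpha e^{h^2\Delta/2}f$, which has the form $hQ\nabla f$. ∎

## Appendix B. Proof of Theorem 4.2

Write $\mathcal D=\mathcal D_{\bar\mu}$, $\omega=r/\bar\mu$ and $\Lambda=-\Delta A$. Define
$$\mathcal N\psi=\mathcal D^*(\bar\mu\nabla\psi),$$
where the adjoint is taken in $L^2(dx)$. By (R1), the functions $\bar\mu,r,\omega$ are bounded below. Together with $\bar v$ and $\partial_t\bar\mu$, they are bounded in $C^{k+1}$.

**Lemma B.1 (Dual estimate).** *Let $t\le T$, and let $\psi$ solve*
$$\partial_\sigma\psi+\bar v\cdot\nabla\psi=\omega\mathcal N\psi\quad\text{on }[0,t],\qquad\|\psi_t\|=1.$$
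*Then $\sup_\sigma\|\psi_\sigma\|\lesssim1$ and $\int_0^t\|\mathcal N\psi\|_{k,h}\,d\sigma\lessapprox1$.*

*Proof.* The operator $\mathcal N$ is bounded from $L^2$ to $H^k$. So the problem is well posed, and by density we may take $\psi_t$ smooth. Put
$$F=\sqrt{\bar\mu}\,\nabla\psi,\qquad Y=\|J\nabla\psi\|+\|\psi\|.$$
Then $h\|F\|_{-1,h}\lesssim\|\psi\|$, and $Y\lesssim\|JF\|+\|\psi\|$ by Lemma A.2(a).

By parts (d) and (b) of that lemma,
$$\langle\mathcal N\psi,\psi\rangle=\langle AF,F\rangle+h\langle\mathcal QF,F\rangle+O(h)\|\psi\|^2.$$
The positivity in (2.2) gives $\langle AF,F\rangle\ge\|JF\|^2$. Part (c) then yields, for small $h$,
$$\langle\mathcal N\psi,\psi\rangle\ge\tfrac12\|JF\|^2-h^{1/2}\|\psi\|^2.$$
Since $|\partial_\sigma(1/\omega)+\operatorname{div}(\bar v/\omega)|\lesssim\beta$, we obtain
$$\frac d{d\sigma}\int\frac{\psi^2}\omega\ge\|JF\|^2-C(\beta+h^{1/2})\|\psi\|^2.$$
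We have $\int_0^T(\beta+h^{1/2})\lesssim1$. Grönwall's lemma, applied backward in time, gives
$$\sup_\sigma\|\psi_\sigma\|\lesssim1,\qquad\int_0^tY^2\,d\sigma\lessapprox1.\tag{B.1}$$

Next, take the adjoint of (d):
$$\mathcal N\psi=-\operatorname{div}A(\bar\mu\nabla\psi)-h\operatorname{div}\mathcal Q^*(\bar\mu\nabla\psi)+\mathcal R^*(\bar\mu\nabla\psi).$$
Apply (b) to the first term, with the filter $h\operatorname{div}A$, and apply (a) to the second. The third is $O(h)\|\psi\|$ in the norm $\|\cdot\|_{k,h}$. The first two are negligible at frequencies above $\ell/h$. Thus
$$\|\mathcal N\psi-\bar\mu\Lambda\psi\|\lesssim Y,\qquad\|\mathcal N\psi\|_{k,h}\lessapprox\|\Lambda\psi\|+Y.\tag{B.2}$$

For the transport term, put $F'=\nabla\psi$. Integration by parts and the antisymmetry of $\partial_jA$ give
$$\langle\bar v\cdot\nabla\psi,\Lambda\psi\rangle=\big\langle(\nabla\bar v)^\top F'-(\operatorname{div}\bar v)F',AF'\big\rangle+\tfrac12\sum_j\big\langle[\partial_jA,\bar v_j]F',F'\big\rangle.$$
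By (b) and (c), its absolute value is $\lessapprox Y^2$. Likewise $\langle\Lambda\psi,\psi\rangle\lessapprox Y^2$. Testing the equation with $\Lambda\psi$ therefore gives, for some $c_0\gtrsim1$,
$$\frac d{d\sigma}\langle\Lambda\psi,\psi\rangle\ge c_0\|\Lambda\psi\|^2-C\ell^CY^2.$$
Multiply by $t-\sigma+h^2$ and integrate. Using (B.1) and $0\le\Lambda\lesssim h^{-2}$, we find
$$\int_0^t(t-\sigma+h^2)\|\Lambda\psi\|^2d\sigma\lessapprox1.$$
Since $\int_0^t(t-\sigma+h^2)^{-1}d\sigma\lesssim\ell$, Cauchy–Schwarz and (B.2) finish the proof. ∎

Now put $w=\hat v-\bar v$ and
$$\mathcal E(t)=\varepsilon+\sup_{\sigma\le t}\|\hat\mu_\sigma-\bar\mu_\sigma\|_{-k,h}.$$
This function is continuous, and $\mathcal E(0)\le2\varepsilon$. We work on the maximal subinterval of $[0,T]$ on which the flow exists and
$$\mathcal E\le h^{d/2+9/2}.\tag{B.3}$$

**Step 1: Linearizing the estimator.** By (2.1) and (A.4), $|B_{\hat\mu}-B_{\bar\mu}|_{j,h}\lesssim h^{-d/2}\mathcal E$ for each fixed $j$. Hence $B_{\hat\mu}$ is uniformly invertible and $|B_{\hat\mu}^{-1}|_{j,h}\lesssim1$. With $\theta=B_{\bar\mu}^{-1}b_\pi$, we have the exact identity
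$$\hat v-\mathcal Dr=h^{-1}SB_{\hat\mu}^{-1}\big(b_{\hat\pi-\pi}-B_{\hat\mu-\bar\mu}\theta\big).\tag{B.4}$$
Its right side is $O(h^{-1}\mathcal E)$ in $\|\cdot\|_{s,h}$. Also $\|\mathcal Dr-\bar v\|\lesssim h^s\beta$ by (R3), and $\|\mathcal Dr-\bar v\|_s\lesssim\beta$ by (A.1). Consequently,
$$\|w\|_{s,h}\lesssim(h^{-1}+\beta)\mathcal E.\tag{B.5}$$

We make two replacements in (B.4), measuring errors in $\|\cdot\|_{1,h}$.

- Replacing $B_{\hat\mu}^{-1}$ by $B_{\bar\mu}^{-1}$ costs $O(h^{-1-d/2}\mathcal E^2)$.
- Replacing $B_{\hat\mu-\bar\mu}\theta$ by $b_{r(\hat\mu-\bar\mu)}$ costs $O(h\beta\mathcal E)$. Indeed, the fit reproduces affine functions. After subtracting the first-order Taylor polynomial of $r$, we see that $\theta(x)\cdot\phi(z)-r(x+hz)$ satisfies (A.5) with $i=1$, $j=k$ and $\lambda\lesssim h^2\beta$.

What remains is $-\mathcal De$, where $e=(r\hat\mu-\hat\pi)/\bar\mu$ satisfies $\|e\|_{-k,h}\lesssim\mathcal E$. Together with (R3), this proves
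$$w=-\mathcal De-M\bar v+g,\qquad\|g\|_{1,h}\lesssim h(\beta+h)\mathcal E.\tag{B.6}$$

Since $2k\le s$, equations (2.1), (B.3) and (B.5) imply
$$\int_0^t\big(\|w\|_\infty+|\nabla w|_{k-1,h}\big)\lesssim h^2,\qquad\int_0^t|\nabla\hat v|_{k-1,h}\lesssim1.\tag{B.7}$$
In particular $\hat\rho\gtrsim1$.

Differentiating the transport equation and using (B.7) shows that transport by $\hat v$ is uniformly bounded for the norm $\|\psi\|+\|\nabla\psi\|_{k-1,h}$. By duality, $\nu:=\hat\mu-\hat\rho=\hat\Phi_\#(\hat\mu_0-\mu_0)$ satisfies
$$\|\nu\|_*\lesssim h\varepsilon.\tag{B.8}$$
This bound holds regardless of how $\hat\Phi$ depends on the samples.

Finally, $\hat\rho-\bar\mu$ solves the continuity equation with velocity $\hat v$, source $-\operatorname{div}(\bar\mu w)$ and zero initial value. Thus (B.5) and (B.7) give the rough bound $\|\hat\rho-\bar\mu\|_{1,h}\lesssim Th^{-2}\mathcal E$. It follows that
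$$\int_0^t\|(\hat\rho-\bar\mu)w\|_{1,h}\lesssim T^2h^{-3-d/2}\mathcal E(t)^2\lesssim h^{4/3}\mathcal E(t).\tag{B.9}$$

**Step 2: The density error.** The bias $M\bar v$ has size $h^s$, which is too large to treat as a source. We remove it by setting
$$\delta=\hat\rho-\bar\mu+M\bar\mu.$$
Note that $\|M\bar\mu\|\lesssim h^s$ and $\|M\bar\mu\|_{-1}\lesssim h^{s+1}$. We have
$$\partial_t(M\bar\mu)+\operatorname{div}(\bar vM\bar\mu)=-\operatorname{div}(\bar\mu M\bar v+\mathcal C),\qquad\mathcal C=M(\bar\mu\bar v)-\bar vM\bar\mu-\bar\mu M\bar v.$$
For $|\xi'|\le|\xi|$, the assumptions on $m$ give
$$\langle\xi+\xi'\rangle\,\big|m(\xi+\xi')-m(\xi)-m(\xi')\big|\lesssim|\xi'||\xi|^s.$$
Since $s>d/2+1$, Young's inequality for Fourier series yields $\|\mathcal C\|_{1,h}\lesssim h^{s+1}\|\bar\mu\|_s\|\bar v\|_s$.

By (B.6), the terms $M\bar v$ cancel, and
$$\partial_t\delta+\operatorname{div}(\delta\bar v)=\operatorname{div}(\bar\mu\mathcal De)-\operatorname{div}G,\qquad G=\bar\mu g+\mathcal C+(\hat\rho-\bar\mu)w.\tag{B.10}$$
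Our estimates show that
$$\int_0^t\|G\|_{1,h}\lesssim h\int_0^t\beta\mathcal E+h^{4/3}\mathcal E(t).\tag{B.11}$$
Moreover $e=\omega\delta+\zeta$, where by (B.8)
$$\zeta=\omega(\nu-M\bar\mu)-\frac{\hat\pi-\pi}{\bar\mu},\qquad\|\zeta\|_*\lesssim h\varepsilon.$$

For $\psi$ as in Lemma B.1, equation (B.10) gives
$$\frac d{d\sigma}\langle\delta,\psi\rangle=-\langle\zeta,\mathcal N\psi\rangle-\langle\operatorname{div}G,\psi\rangle.$$
Integrate and take the supremum over $\psi_t$. Since $\delta_0=M\mu_0$,
$$\|\delta_t\|\le C\ell^C\varepsilon+C\int_0^t\beta\mathcal E+Ch^{1/3}\mathcal E(t).$$
There is no logarithm in front of the integral. Also $\hat\mu-\bar\mu=\delta+\nu-M\bar\mu$, so $\mathcal E(t)\lesssim\varepsilon+\sup_{\sigma\le t}\|\delta_\sigma\|$. Absorbing the last term and applying Grönwall's lemma gives
$$\mathcal E(t)+\|\delta_t\|\lessapprox\varepsilon.\tag{B.12}$$
For small $h$, this strictly improves (B.3). The flow therefore exists on $[0,T]$, and the density estimate of Theorem 4.2 holds there.

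**Step 3: The velocity error.** Let $Z=\|\nabla Ae\|$. By Lemma A.2(d), (A.4) and (B.12),
$$\|\mathcal De-\nabla Ae\|\lessapprox h(Z+\varepsilon).\tag{B.13}$$
Hence (B.6) gives $\|w+\nabla Ae\|\lessapprox hZ+(1+\beta)\varepsilon$.

Differentiating $e=\omega(\hat\mu-\bar\mu)-(\hat\pi-\pi)/\bar\mu$ in time gives
$$\partial_te=-\omega\operatorname{div}\big(\bar\mu w+(\hat\mu-\bar\mu)\hat v\big)+e',\qquad\|e'\|_{-k,h}\lessapprox\varepsilon.$$
By (2.1), (B.5) and (A.4),
$$\|(\hat\mu-\bar\mu)\hat v\|_{-k,h}\lessapprox(1+\beta)\varepsilon,\qquad\|\nabla(\omega Ae)\|_{k,h}\lessapprox Z+\varepsilon.$$
Pair the equation with $Ae$ and use $\bar\mu\omega=r$:
$$\frac12\frac d{dt}\langle e,Ae\rangle\le-\int r|\nabla Ae|^2+C\ell^C\big[hZ^2+(1+\beta)\varepsilon(Z+\varepsilon)\big].$$
We have $r\gtrsim1$ and $0\le\langle e,Ae\rangle\lessapprox\varepsilon^2$. Young's inequality and integration give $\int_0^TZ^2\lessapprox\varepsilon^2$. Thus $\int_0^T\|w\|^2\lessapprox\varepsilon^2$.

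By (R2), $M\bar v$ is a gradient up to $O(h^{s+1}\beta)$ in $L^2$. Combining this with (B.6) and (B.13), we also obtain
$$w=(\text{a gradient})+g',\qquad\int_0^T\|g'\|\lessapprox h\varepsilon.\tag{B.14}$$

**Step 4: The density error in $H^{-1}$.** Write $Ae=\omega\delta+\zeta'$, where $\zeta'=(A-1)(\omega\delta)+A\zeta$. Then (B.10) becomes
$$\partial_t\delta+\operatorname{div}(\delta\bar v)=\operatorname{div}\big(\bar\mu\nabla(\omega\delta+\zeta')\big)-\operatorname{div}G'.$$
Steps 2 and 3, together with $|1-a(h\xi)|\lesssim h|\xi|$, give
$$\|\zeta'\|_{-1}+h\|\zeta'\|+\int_0^T\|G'\|\lessapprox h\varepsilon.$$

Let $\mathcal N_0\psi=-\operatorname{div}(\bar\mu\nabla\psi)$. Solve the uniformly parabolic backward problem
$$\partial_\sigma\psi+\bar v\cdot\nabla\psi=\omega\mathcal N_0\psi,\qquad\|\psi_t\|_1=1.$$
As in Lemma B.1, the energy $\int\psi^2/\omega$ gives $\|\psi\|\lesssim1$. Differentiating the equation and interpolating the lower-order terms gives
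$$-\frac d{d\sigma}\|\psi\|_j^2+c_0\|\psi\|_{j+1}^2\lesssim\|\psi\|^2\qquad(j=1,2).$$
Integrate the first inequality, and the second with weight $t-\sigma$. We get
$$\sup_\sigma\|\psi\|_1^2+\int_0^t\|\psi\|_2^2+\int_0^t(t-\sigma)\|\psi\|_3^2\lessapprox1.$$
With $t'=\max(t-h^2,0)$, Cauchy–Schwarz now yields
$$\int_0^t|\langle\zeta',\mathcal N_0\psi\rangle|\lessapprox h\varepsilon\int_0^{t'}\|\psi\|_3+\varepsilon\int_{t'}^t\|\psi\|_2\lessapprox h\varepsilon.$$
Since $\frac d{d\sigma}\langle\delta,\psi\rangle=-\langle\zeta',\mathcal N_0\psi\rangle+\langle G',\nabla\psi\rangle$ and $\|M\bar\mu\|_{-1}\lesssim h^{s+1}$, we conclude that
$$\|\hat\rho_t-\bar\mu_t\|_{-1}\lessapprox h\varepsilon.\tag{B.15}$$

**Step 5: The transport maps.** Let $\mathrm D_t=\partial_t+\bar v\cdot\nabla$. Define the linearized displacement by
$$\mathrm D_t\eta=(\eta\cdot\nabla)\bar v+w,\qquad\eta_0=0.$$
If $\mathrm D_t\psi=0$, then
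$$\frac d{dt}\int\bar\mu\,\eta\cdot\nabla\psi=\int\bar\mu\,w\cdot\nabla\psi,\qquad\frac d{dt}\int(\hat\rho-\bar\mu)\psi=\int\hat\rho\,w\cdot\nabla\psi.$$
Transport by $\bar v$ is uniformly bounded in $H^1$. Subtracting these identities and using (B.9) and (B.15) gives $\|\operatorname{div}(\bar\mu\eta)\|_{-1}\lessapprox h\varepsilon$.

Decompose $\eta=\nabla\chi+\eta^\perp$ with $\operatorname{div}(\bar\mu\eta^\perp)=0$. Then $\|\nabla\chi\|\lessapprox h\varepsilon$. The field $\eta^\perp$ is orthogonal to gradients in $L^2(\bar\mu)$, and $\mathrm D_t\nabla\chi=\nabla\mathrm D_t\chi-(\nabla\bar v)^\top\nabla\chi$. By (B.14),
$$\begin{aligned}\frac12\frac d{dt}\int\bar\mu|\eta^\perp|^2&=\int\bar\mu\,\eta^\perp\cdot\big[(\eta\cdot\nabla)\bar v+(\nabla\bar v)^\top\nabla\chi+g'\big]\\&\lesssim\|\eta^\perp\|\big(\beta\|\eta^\perp\|+\beta\|\nabla\chi\|+\|g'\|\big).\end{aligned}$$
Grönwall's lemma gives $\sup_t\|\eta\|\lessapprox h\varepsilon$.

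The true displacement $y=\hat\Phi-\bar\Phi$ satisfies $\|y\|_\infty\lesssim h^2$ by (B.7), and
$$\partial_ty=(\nabla\bar v)(\bar\Phi)\,y+w(\bar\Phi)+O\big(\beta|y|^2+\|\nabla w\|_\infty|y|\big).$$
The function $\eta\circ\bar\Phi$ solves the same equation without the remainder. Thus, again by (B.7),
$$\sup_t\|y-\eta\circ\bar\Phi\|\lesssim h^2\sup_t\|y\|.$$
Absorbing the right side proves $\sup_t\|y\|\lessapprox h\varepsilon$. ∎

## Appendix C. Additional derivations and proofs

*Proof of Lemma 2.1.* The maximum principle keeps $u$ between the extreme values of $u_0$. The equation is therefore uniformly parabolic, and classical theory [12] gives a global solution with uniformly bounded gradient. Poincaré's inequality and the identity
$$\frac d{dt}\int\pi(u-1)^2=-2\int\pi\frac{|\nabla u|^2}u$$
give exponential decay in $L^2$. Differentiating the equation $s$ times, the Moser product and commutator estimates and interpolation give
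$$\frac d{dt}\|u-1\|_s^2+c_0\|u-1\|_{s+1}^2\lesssim\|u-1\|^2.$$
Multiply by $e^{2\gamma t}$ with $\gamma$ small and integrate. ∎

*Proof of Proposition 4.3.* Suppose first that $q\ge s+1$, so that $p\ge s$. Lemma 2.1 gives (R1) with $\beta=\|u-1\|_{s+1}$, and (R2) is immediate. For $m=1-a$, the expression in (R3) equals $(\mathcal D_\mu-\mathcal D_1)r$. Its $L^2$ norm is $O(h^{s+1}\beta)$ by (A.2), and its $H^s$ norm is $O(h\beta)$ by (A.1). These two bounds imply (R3).

Now let $q\le s$. Choose a smooth radial cutoff $0\le\vartheta\le1$ that equals one near the origin and is supported in $|\xi|\le\kappa$. The small constant $\kappa$ is fixed below. Put $\tilde a=1-(1-a)\vartheta$. We seek $\bar\mu=\pi\bar u$, with $r=1/\bar u$, transported by
$$\bar v=\nabla r+\mathcal B[\bar u],\qquad\mathcal B[\bar u]=(\tilde a(hD)-1)\nabla r+(\mathcal D_{\bar\mu}-\mathcal D_1)r.$$
Writing $\bar u=u+f$, the equation becomes
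$$\partial_tf-L(f/u)=\pi^{-1}\operatorname{div}H[f],\qquad f_0=0,\tag{C.1}$$
where
$$H[f]=\pi\nabla\big(\log(1+f/u)-f/u\big)-\pi(u+f)\mathcal B[u+f].$$

Consider (C.1) first with a prescribed field $H$. Then $\int\pi f=0$. Poincaré's inequality and the energy estimates used for Lemma 2.1 give, for $j=0$ and $j=s$,
$$\frac d{dt}\|f\|_j^2+c_0\|f\|_{j+1}^2\lesssim\|u-1\|_{s+1}^2\|f\|_j^2+\|H\|_j^2+\mathbf 1_{j=s}\|f\|^2.$$
For $j=0$ we use here the equivalent norm of $L^2(\pi)$. The coefficient $\|u-1\|_{s+1}^2$ is integrable in time. After decreasing $\gamma$ if necessary, we obtain
$$\|f\|_{X^j}\lesssim\|e^{\gamma t}H\|_{L^2_tH^j}\qquad(j=0,s).\tag{C.2}$$

On a small ball $\|f\|_{X^s}\le\varrho$, the function $u+f$ is bounded below. Sobolev product estimates, Lemma A.1 and $|\tilde a-1|\lesssim\kappa^2$ give
$$\|e^{\gamma t}H[f]\|_{L^2_tH^s}\lesssim\varrho^2+\kappa^2+h,\qquad\|H[f]-H[f']\|\lesssim(\varrho+\kappa^2+h)\|f-f'\|_1.$$
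The implicit constants do not depend on $\kappa$. Choose $\varrho$ small, and then $\kappa$ and $h$ small. The solution map of (C.1) preserves the ball and is a contraction in $X^0$. The ball is complete in that metric, so there is a fixed point. With $\beta=\|\bar u-1\|_{s+1}$, properties (R1) and (R2) follow from (A.1).

For (R3), take $m=1-a/\tilde a$, which vanishes near the origin. With $b=(\mathcal D_{\bar\mu}-\mathcal D_1)r$, we have
$$\mathcal D_{\bar\mu}r-\bar v+M\bar v=Mb,\qquad\|Mb\|_{1,h}\lesssim h^s\|b\|_s\lesssim h^{s+1}\beta.$$

Finally, $q\le\min(s,p+1)$, so (2.2) and (A.2) give $\|\mathcal B[\bar u]\|\lesssim h^q\beta$. By (C.2), $\|f\|_{X^0}\lesssim\varrho\|f\|_{X^0}+h^q$, and hence $\|f\|_{X^0}\lesssim h^q$. This bounds the density difference and shows that $\|e^{\gamma t}(\bar v-v)\|_{L^2_tL^2}\lesssim h^q$. The bound for the maps follows from Grönwall's lemma, since $\int_0^\infty\|\nabla v\|_\infty\lesssim1$. ∎

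*Proof of Theorem 3.1.* Combine Theorem 4.2 and Proposition 4.3. Since $\hat\rho\gtrsim1$, every probability density $\rho$ satisfies
$$\mathrm D_{\rm KL}(\rho|\hat\rho)\le\int\frac{(\rho-\hat\rho)^2}{\hat\rho}\lesssim\|\rho-\hat\rho\|^2.$$
This proves (3.1) and (3.2) on $[0,T]$. Later times contribute only $O(e^{-\gamma T})=O(h^{s+1})$, by Lemma 2.1.

For (3.3), compare directly with the reference flow. We have $\|\bar\mu_T-\pi\|\lesssim e^{-\gamma T}$, and
$$W_2(\hat\rho_T,\pi)\lesssim\|\hat\Phi_T-\bar\Phi_T\|+\int_T^\infty\|\bar v\|\,dt\lessapprox h\varepsilon.\qquad∎$$

*Proof of Corollary 3.2.* Since $2k>d$, a Dirac mass has squared $\|\cdot\|_*$ norm
$$\sum_\xi\langle\xi\rangle^{-2}\langle h\xi\rangle^{2-2k}\lesssim\ell h^{2-d}.$$
The variance identity in a Hilbert space and McDiarmid's inequality give $\|\hat\pi-\pi\|_*\lessapprox n^{-1/2}h^{1-d/2}$ with probability at least $1-n^{-2}$. The same bound holds for $\hat\mu_0-\mu_0$. Thus $\varepsilon\lessapprox h^s$. Since $s\ge d/2+6$, Theorem 3.1 applies for large $n$ and gives the upper bounds.

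For optimality, we use the known lower bounds [14, 21]. Every estimator $\tilde\pi$ based on $n$ samples satisfies
$$\sup_{\pi\in\mathcal P_s(R)}\mathbb E\,\|\tilde\pi-\pi\|_{\rm TV}\gtrsim n^{-\frac s{2s+d}},\qquad\sup_{\pi\in\mathcal P_s(R)}\mathbb E\,W_1(\tilde\pi,\pi)\gtrsim n^{-\frac{s+1}{2s+d}}.$$
On the torus, these follow from Assouad's lemma applied to the densities $1+ch^s\sum_j\pm g((x-x_j)/h)$. Here $g$ is a smooth mean-zero bump, and the roughly $h^{-d}$ translates have disjoint supports. One tests against the bounded functions $\sum_j\pm g((x-x_j)/h)$, and against $h$ times these functions, which are uniformly Lipschitz.

Pinsker's inequality and $W_1\le W_2$ give optimality in part 1. Since $\mu_t=(\Phi_t)_\#\mu_0\to\pi$ uniformly over the class, an estimator of the densities or maps in part 2 yields an estimator of $\pi$ with the same rate. This gives optimality in part 2. ∎

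*Proof of Proposition 3.3.* Choose a bandwidth $h_*$ such that $a_K(h_*\xi)<0$ at some frequency $\xi$ of the torus. At this bandwidth, the displacement $y$ of the uniform measure solves
$$\dot y=\mathcal F(y):=V[(\mathrm{id}+y)_\#1,\,1]\circ(\mathrm{id}+y).$$
Because $K$ is smooth, $\mathcal F$ is a smooth vector field near $0$ in $C^{s+1}(\mathbb T^d;\mathbb R^d)$. It satisfies $\mathcal F(0)=0$, and its derivative there is $\mathcal A=a_K(h_*D)\nabla\operatorname{div}$.

The operator $\mathcal A$ is compact with real spectrum. Its largest eigenvalue $\lambda$ is positive; let $y_*$ be an eigenvector. We have $\|e^{t\mathcal A}\|\le Ce^{3\lambda t/2}$ for $t\ge0$, and $\mathcal F-\mathcal A$ vanishes to second order. For small $\alpha>0$, the equation
$$y_t=\alpha e^{\lambda t}y_*+\int_{-\infty}^te^{(t-\sigma)\mathcal A}\big(\mathcal F(y_\sigma)-\mathcal Ay_\sigma\big)\,d\sigma\qquad(t\le0)$$
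is therefore solvable by contraction in the norm $\sup_{t\le0}e^{-\lambda t}\|y_t\|_{C^{s+1}}$.

The densities $\rho_t=(\mathrm{id}+y_t)_\#1$ solve the mean-field equation, with $\|\rho_t-1\|_{C^s}\le Ce^{\lambda t}$. Moreover $\dot y_0=\alpha\lambda y_*+O(\alpha^2)\ne0$, so $\rho_0\ne1$.

For each integer $j\ge1$, the density $\rho_{j^2t-j}(jx)$ solves the equation with bandwidth $h_j=h_*/j$. Its initial $H^s$ distance from $1$ is $O(j^se^{-\lambda j})$. At time $t_j=1/j$, its inclusive KL divergence equals $\mathrm D_{\rm KL}(1|\rho_0)>0$. ∎
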